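# A Sharp Simplex Threshold for Avoiding Saddle Points in Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Saddle-avoiding algorithms can be applied to Non-negative Matrix Factorization (NMF) once the entries of the two factors are required to sum to a constant $C$. For an $n\times m$ matrix $V$ and inner dimension $r$, this constraint is known to create no new second-order stationary points (SOSPs) when $C>2r(nm)^{1/4}\|V\|_F^{1/2}$. We lower the threshold to

$$C_\star=\sqrt{2r}\,(nm)^{1/4}\big(\|V\|_2+\|V_r\|_F\big)^{1/2},$$

where $V_r$ is the rank-$r$ truncated SVD of $V$. This is smaller by a factor of at least $\sqrt r$ on every instance. We prove: a) *Equivalence*: above $C_\star$, the two problems have the same SOSPs, local minima and global minima, up to rescaling and apart from the origin; b) *Sharpness*: no constant factor can be removed from $C_\star$, for any fixed $r$ or any fixed ratio $\|V_r\|_F/\|V\|_2$; c) *Rates*: approximate SOSPs also transfer, so complexity bounds on the simplex become complexity bounds for NMF itself.

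## 1 Introduction

Given a non-zero matrix $V\in\mathbb R_+^{n\times m}$ and an integer $r\ge1$, NMF (Lee & Seung, 1999) is the problem

$$\min_{W\in\mathbb R_+^{n\times r},\,H\in\mathbb R_+^{r\times m}}F(W,H):=\|V-WH\|_F^2.\tag{NMF}$$

It is NP-hard (Vavasis, 2009), so stationary points are the usual target. General methods for reaching SOSPs need Lipschitz derivatives, which $F$ lacks on the orthant. Panageas et al. (2020) and Anonymous (2027) therefore study the compact problem

$$\min F(W,H)\quad\text{s.t.}\quad W,H\ge0,\quad\sum_{i,k}W_{ik}+\sum_{k,j}H_{kj}=C.\tag{Simplex-NMF}$$

Their structural theorem assumes that $C$ exceeds

$$C_0:=2r(nm)^{1/4}\sqrt{\|V\|_F}.$$

It says that SOSPs of (Simplex-NMF) are then SOSPs of (NMF), and that each non-zero stationary point of (NMF) has a counterpart of equal value on the simplex. To our knowledge, $C_0$ is the best threshold available. Anonymous (2027, Remark 2) leaves its sharpness open.

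### 1.1 Our Main Result: The Optimal Size of the Simplex

The size of $C$ matters because the gradient Lipschitz constant on the simplex grows like $C^2$. This leads us to ask:

*How small can the simplex be, and does the reduction survive when an algorithm is stopped after finitely many steps?*

**What the existing reduction does not cover.** It concerns exact SOSPs. The rates quoted with it therefore certify approximate stationarity for (Simplex-NMF) only. It also assumes non-negative curvature on the whole critical cone. The guarantees for Multiplicative Weights Updates (MWU; Panageas et al., 2019) and for SNAP (Lu et al., 2020) control curvature only within the current face. We call such points *weak* SOSPs.

**Theoretical Results (Informal).**

- (Threshold) The reduction holds for all $C>C_\star$. It covers weak SOSPs, SOSPs, local minima and global minima, in both directions (Theorem 1, Case 1).
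- (Optimality) Arbitrarily close to $C_\star$, the constraint can create local minima that are not even first-order stationary points (FOSPs) of (NMF) (Theorem 1, Case 2).
- (Rates) Approximate SOSPs transfer with a loss that is linear in the tolerances, and dimension-free in the $\ell_1$ geometry (Theorem 2). This gives a rate for SNAP on (NMF) (Theorem 3).

Appendix A.1 compares these results with earlier work.

## 2 Main Idea: A Large Simplex Forces Unbalanced Factors

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $V$, padded with zeros. Put

$$\|V_r\|_F=\Big(\sum_{i\le r}\sigma_i^2\Big)^{1/2},\qquad\Lambda=\frac{\|V\|_2+\|V_r\|_F}{2},\qquad C_\star=2\sqrt r\,(nm)^{1/4}\sqrt\Lambda.$$

The *mass* of $(W,H)$ is the sum of its entries. A *rescaling* of $(W,H)$ is a pair $(WD,D^{-1}H)$ with $D$ positive and diagonal. The pair is *balanced* if each column of $W$ has the same sum as the matching row of $H$.

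At an unbalanced point, rescaling can raise or lower the mass without changing $F$. The constraint is then locally invisible, so only balanced points can cause trouble. We show that a nearly balanced point whose mass exceeds $C_\star$ has $\|WH\|_2>\Lambda$. Such a product is too large for the data, and the point has an explicit direction of descent or of negative curvature.

Call a local minimum of (Simplex-NMF) *spurious* if it is not a FOSP of (NMF).

**Theorem 1.**

1. ***Case 1:*** *Let $C>C_\star$.*
   - ***(Part I)*** *A point of the simplex is a weak SOSP, a SOSP, a local minimum or a global minimum of (Simplex-NMF) if and only if it has the same property for (NMF).*
   - ***(Part II)*** *Every FOSP of (NMF) other than $(0,0)$ has a rescaling on the simplex. This rescaling is a FOSP of both problems, has the same product $WH$, and retains each of the four properties above.*
2. ***Case 2:*** *The threshold is sharp in the following senses.*
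   - ***(a)*** *For all $n,m\ge r\ge1$, there are a matrix $V$ and a number*
   $$M\ge C_\star\sqrt{\Big(1-\frac{r-1}{n}\Big)\Big(1-\frac{r-1}{m}\Big)}$$
   *such that (NMF) has optimal value $0$, while (Simplex-NMF) has positive optimal value for every $C<M$. For every $C<M$ close enough to $M$, there is a spurious local minimum.*
   - ***(b)*** *For every $\kappa>1$ and $\theta<1$, there are $r$, a positive matrix $V$ with $\|V_r\|_F=\kappa\|V\|_2$, and $C>\theta C_\star$ for which there is a spurious local minimum.*
   - ***(c)*** *For every perfect square $r\ge36$, there are $V$ and $C>r^{3/4}(nm)^{1/4}\sqrt{\|V\|_2/2}$ for which there is a spurious local minimum.*

**Remark 1 (Size of the gain).** We have $C_0/C_\star=\sqrt{r\|V\|_F/\Lambda}\ge\sqrt r$. The gain is unbounded even for $r=1$, where it equals $n^{1/4}$ for $V=I_n$.

**Remark 2 (Simpler thresholds).** Since $\Lambda\le\|V\|_F$ and $\Lambda\le\sqrt r\|V\|_2$, each of the conditions

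$$C>2\sqrt r\,(nm)^{1/4}\sqrt{\|V\|_F},\qquad C>2r^{3/4}(nm)^{1/4}\sqrt{\|V\|_2}$$

suffices. The first has the optimal constant for every $r$ (Section 3). The second has the optimal power of $r$, by (c).

## 3 Motivating Example: Factors That Cannot Be Merged

Write $J$ for an all-ones matrix. If $V=J$ is split into $r$ equal rank-one terms, the least mass among all rescalings is exactly $C_\star=2\sqrt{rnm}$. This does not prove Case 2, because the terms can be merged into one of mass $2\sqrt{nm}$. We need terms that overlap almost completely and still cannot be merged.

Anchor rows and columns, in the spirit of Donoho & Stodden (2003), achieve this. Let

$$W^\circ=\begin{pmatrix}I_r\\J\end{pmatrix},\qquad H^\circ=\begin{pmatrix}I_r&J\end{pmatrix},\qquad V=W^\circ H^\circ=\begin{pmatrix}I_r&J\\J&rJ\end{pmatrix}.\tag{1}$$

- **Uniqueness.** Suppose $V=WH$ with $W,H\ge0$. The leading $r\times r$ blocks of $W$ and $H$ are non-negative and inverse to each other, so they are scaled permutation matrices. After permuting and rescaling, both equal $I_r$. The off-diagonal blocks of $V$ then force $(W,H)=(W^\circ,H^\circ)$.
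- **Mass.** By the AM–GM inequality, every exact factorization has mass at least $M=2r\sqrt{(n-r+1)(m-r+1)}$. Equality holds for the balanced ones.
- **Comparison.** The entries of $V$ are at most $r$, so
$$C_\star\le2\sqrt r\,(nm)^{1/4}\sqrt{\|V\|_F}\le2r\sqrt{nm}.$$
Hence $M$ satisfies the bound in Case 2(a), and $M/(2r\sqrt{nm})\to1$ as $n,m\to\infty$.

Thus every $C<M$ loses the optimal value. Section 4.3 supplies the spurious local minimum.

## 4 The Two Landscapes Above and Below the Threshold: Proof of Theorem 1

**Notation.** We view $z=(W,H)$ as a vector in $\mathbb R^N$, where $N=r(n+m)$, and write $\Delta_C=\{z\ge0:\mathbf 1^\top z=C\}$. The $k$-th column of $W$ is $w_k$, the $k$-th row of $H$ is $h_k$, and $X=WH$. At the point under discussion,

$$g=\nabla F(z),\qquad Q(d,d')=d^\top\nabla^2F(z)\,d',\qquad Q(d)=Q(d,d).$$

For $d=(A,B)$, expanding $F(z+td)$ gives

$$Q(d)=2\|AH+WB\|_F^2+4\langle X-V,AB\rangle.\tag{2}$$

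**Stationary Points.** Fix $p\in[1,\infty]$ and a radius $R>0$. For $\mathcal X=\mathbb R_+^N$ or $\mathcal X=\Delta_C$, and $z\in\mathcal X$, let

$$\mathcal D=\{d:\|d\|_p\le1,\ z+Rd\in\mathcal X\}.$$

We write $\mathcal D_+$ for the orthant and $\mathcal D_\Delta$ for the simplex.

**Definition 4.1.** *Suppose $g^\top d\ge-\epsilon_g$ for all $d\in\mathcal D$. Then $z$ is*

- *an $(\epsilon_g,\epsilon_H)$-SOSP if $Q(d)\ge-\epsilon_H$ for all $d\in\mathcal D$ with $g^\top d\le0$;*
- *a weak $(\epsilon_g,\epsilon_H)$-SOSP if $Q(d)\ge-\epsilon_H$ whenever $d$ and $-d$ both lie in $\mathcal D$.*

The first notion implies the second. For $p=2$ and $R=1$, it is the notion of Nouiehed & Razaviyayn (2020).

With zero tolerances, $p$ and $R$ play no role. The gradient condition then defines FOSPs, and the first notion is the SOSP of Anonymous (2027). The weak notion is that of Panageas et al. (2019), called SOSP1 by Lu et al. (2020). Restricting $F$ to feasible segments shows that local minima are SOSPs.

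### 4.1 Bounding the Mass by the Spectrum

For $z\ge0$, define

$$\mu=2\sum_k\sqrt{\|w_k\|_1\|h_k\|_1},\qquad\delta=\sum_k\big|\|w_k\|_1-\|h_k\|_1\big|,\qquad\omega=\langle X-V,X\rangle.$$

Here $\mu$ is the infimum of the mass over all rescalings, and $\delta$ measures imbalance. Differentiating $F(tz)=\|V-t^2X\|_F^2$ once and twice at $t=1$ gives

$$g^\top z=4\omega,\qquad Q(z)=8\|X\|_F^2+4\omega.\tag{3}$$

**Lemma 4.2.** *For every $z\ge0$:*

*(i) $\|z\|_1-\delta\le\mu\le C_\star\sqrt{\|X\|_2/\Lambda}$.*

*(ii) If $\|X\|_2\ge\Lambda$, then $\omega\ge\|X\|_2(\|X\|_2-\Lambda)$.*

*Proof.* The first inequality in (i) follows from $a+b-|a-b|\le2\sqrt{ab}$. For the second, Cauchy–Schwarz gives

$$\mu^2\le4r\sum_k\|w_k\|_1\|h_k\|_1=4r\,\mathbf 1^\top X\mathbf 1\le4r\sqrt{nm}\,\|X\|_2.$$

For (ii), let $x_1\ge x_2\ge\cdots$ be the singular values of $X$. Since $X$ has rank at most $r$, von Neumann's trace inequality gives

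$$\langle V,X\rangle\le\sum_{i\le r}\sigma_ix_i\le\|V_r\|_F\|X\|_F.\tag{4}$$

Therefore

$$\omega\ge\sum_{i\le r}\Big(x_i-\frac{\sigma_i}2\Big)^2-\frac{\|V_r\|_F^2}4\ge\Big(x_1-\frac{\sigma_1}2\Big)^2-\frac{\|V_r\|_F^2}4=(x_1-\Lambda)(x_1+\Lambda-\sigma_1).$$

The claim follows because $\Lambda\ge\sigma_1$. ∎

**Lemma 4.3.** *Let $C>C_\star$. Every non-zero $z\ge0$ with $\omega=0$ has a rescaling in $\Delta_C$. Moreover, (NMF) and (Simplex-NMF) have the same optimal value.*

*Proof.* By Lemma 4.2, $\omega=0$ implies $\|X\|_2\le\Lambda$, and hence $\mu\le C_\star<C$. The masses of the rescalings of $z$ form an interval with infimum $\mu$. It is unbounded because $z\ne0$, so it contains $C$.

Now take any $z\ge0$. If $\langle V,X\rangle=0$, then $F(z)\ge\|V\|_F^2$, which is the value at a vertex of $\Delta_C$. Otherwise choose $t>0$ with $t^2=\langle V,X\rangle/\|X\|_F^2$. Then $F(tz)\le F(z)$ and $\omega(tz)=0$, so the value $F(tz)$ is attained on $\Delta_C$. ∎

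### 4.2 Approximate SOSPs of Simplex-NMF Are Approximate SOSPs of NMF

**Theorem 2.** *Let $C>C_\star$ and $0<R\le C$. Put*

$$\gamma=1-\frac{C_\star}{C},\qquad K=1+\frac{2N^{1-1/p}}{\gamma},$$

*and let $\epsilon_g,\epsilon_H\ge0$ satisfy $\max\{C\epsilon_g,\,C^2\epsilon_H\}\le\gamma\Lambda^2/8$. Then every $(\epsilon_g,\epsilon_H)$-SOSP of (Simplex-NMF) is a*

$$\Big(K\epsilon_g,\ K^2\Big(\epsilon_H+\frac{8\epsilon_g}{\gamma C}\Big)\Big)\text{-SOSP}$$

*of (NMF). The same holds with weak SOSPs on both sides.*

For example, $p=1$ and $C=2C_\star$ give $K=5$ in every dimension.

Fix $z\in\Delta_C$. Let $s_k=1$ if $\|w_k\|_1\ge\|h_k\|_1$, and $s_k=-1$ otherwise. Let $S$ be the diagonal sign matrix that multiplies $w_k$ by $s_k$ and $h_k$ by $-s_k$. The vector $u=Sz$ satisfies $\mathbf 1^\top u=\delta$ and $|u_i|=z_i$.

The map $\exp(tS)$ is a rescaling, so $\nabla F(y)^\top Sy=0$ for all $y$. Evaluating this identity and its derivative at $y=z$ yields

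$$g^\top u=0,\qquad Q(u,d)=-g^\top Sd,\qquad Q(u,z)=0,\qquad Q(u)=-g^\top z.\tag{5}$$

**Lemma 4.4.** *Under the assumptions of Theorem 2, every weak $(\epsilon_g,\epsilon_H)$-SOSP of (Simplex-NMF) satisfies*

$$\delta\ge\gamma C/2\qquad\text{and}\qquad|g^\top z|\le4C\epsilon_g/\gamma.$$

*Proof.* Let $\xi=\delta/C\in[0,1]$ and $v=u-\xi z$. Then $\mathbf 1^\top v=0$ and $|v_i|\le2z_i$. Since $R\le C$, both $\pm v/(2C)$ lie in $\mathcal D_\Delta$. Testing these directions and using (3) and (5), we get

$$|g^\top v|=4\xi|\omega|\le2C\epsilon_g,\tag{6}$$

$$-Q(v)=4\omega-\xi^2\big(8\|X\|_F^2+4\omega\big)\le4C^2\epsilon_H\le\gamma\Lambda^2/2.\tag{7}$$

Suppose that $\xi<\gamma/2$. Lemma 4.2(i) gives

$$\sqrt{\|X\|_2/\Lambda}\ge\frac{1-\gamma/2}{1-\gamma}\ge1+\frac\gamma2.$$

Thus $\|X\|_2\ge(1+\gamma)\Lambda$, and Lemma 4.2(ii) gives $\omega\ge\gamma\Lambda^2$. Now (6) gives $\xi\le1/16$, so $\xi^2\le\gamma/32$.

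By (4), $\|X\|_F^2\le\omega+\frac12\|V_r\|_F^2+\frac12\|X\|_F^2$. As $\|V_r\|_F\le2\Lambda$, it follows that

$$\|X\|_F^2\le2\omega+4\Lambda^2\le6\omega/\gamma.$$

Hence $-Q(v)\ge4\omega-\frac32\omega-\frac18\omega\ge2\gamma\Lambda^2$, which contradicts (7).

So $\xi\ge\gamma/2$. The second claim now follows from (3) and (6). ∎

*Proof of Theorem 2.* For $d\in\mathcal D_+$, define

$$\tau=\frac{\mathbf 1^\top d}{\delta},\qquad d'=\frac{d-\tau u}{K}.$$

Hölder's inequality and Lemma 4.4 give $C|\tau|\le K-1$. We have $\mathbf 1^\top d'=0$ and $\|d'\|_p\le(1+C|\tau|)/K\le1$. Also

$$K(z+Rd')=(z+Rd)+\big((K-1)z-R\tau u\big)\ge0.$$

So $d\mapsto d'$ is a linear map that sends $\mathcal D_+$ into $\mathcal D_\Delta$. By (5),

$$g^\top d=K\,g^\top d'\ge-K\epsilon_g\qquad\text{for all }d\in\mathcal D_+.\tag{8}$$

This is the first-order claim.

Next let $d\in\mathcal D_+$ satisfy $g^\top d\le0$. In the weak case we start from $\pm d\in\mathcal D_+$ and choose the sign so that this holds. In both cases $d'$ is admissible in the corresponding test on the simplex, so $Q(d')\ge-\epsilon_H$. By (5),

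$$Q(d)=K^2Q(d')-2\tau\,g^\top Sd+\tau^2g^\top z.$$

Let $d^-$ keep the coordinates of $d$ with $g_id_i<0$ and be zero elsewhere. Then $d^-\in\mathcal D_+$, so (8) gives

$$|g^\top Sd|\le\sum_i|g_id_i|=g^\top d-2g^\top d^-\le2K\epsilon_g.$$

Using $|\tau|\le K/C$ and Lemma 4.4, we conclude that

$$Q(d)\ge-K^2\epsilon_H-\frac{4K^2\epsilon_g}{C}-\frac{4K^2\epsilon_g}{\gamma C}\ge-K^2\Big(\epsilon_H+\frac{8\epsilon_g}{\gamma C}\Big).\qquad∎$$

*Proof of Theorem 1, Case 1.* Each of the four properties passes from the orthant to its subset $\Delta_C$. In the other direction, Theorem 2 with zero tolerances handles SOSPs and weak SOSPs, and Lemma 4.3 handles global minima.

Let $z$ be a local minimum on $\Delta_C$. It is a SOSP, so $\delta>0$ by Lemma 4.4. The function $(t,y)\mapsto\mathbf 1^\top\exp(tS)y$ equals $C$ at $(0,z)$, and its $t$-derivative there is $\delta$. By the implicit function theorem, every $y\ge0$ near $z$ has a rescaling $y'\in\Delta_C$ near $z$. Hence $F(y)=F(y')\ge F(z)$, which completes Part I.

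A FOSP of (NMF) satisfies $g^\top z=0$, so $\omega=0$ and Lemma 4.3 applies. A rescaling is a linear automorphism of the orthant that preserves $F$. It therefore preserves FOSPs of (NMF) and all four properties. This proves Part II. ∎

### 4.3 Spurious Local Minima Just Below the Threshold

The balanced non-negative points form a polyhedral cone. Call $z^*$ *rigid* if it is a strict local minimum of $F$ on this cone and none of its $w_k$ or $h_k$ is zero.

**Lemma 4.5.** *If $z^*$ is rigid and has mass $M$, then there is a spurious local minimum for every $C<M$ close enough to $M$.*

*Proof.* Each $y\ge0$ near $z^*$ has a unique balanced rescaling $\bar y$, which depends continuously on $y$. By AM–GM, $\|\bar y\|_1\le\|y\|_1$, with equality only if $y=\bar y$. By rigidity, there is a closed ball $\mathcal B$ around $z^*$ in which every $y\ge0$ satisfies $F(y)\ge F(z^*)$, with equality only if $\bar y=z^*$.

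Let $y_C$ minimize $F$ on $\mathcal B\cap\Delta_C$. For $C$ near $M$ this set contains $(C/M)z^*$, so $F(y_C)\to F(z^*)$ as $C\uparrow M$. Any limit point $y$ of $y_C$ has $\bar y=z^*$ and mass $M$, so $y=z^*$. Thus $y_C$ is eventually interior to $\mathcal B$, and is a local minimum of (Simplex-NMF). Moreover $F(y_C)>F(z^*)$, because $\|\bar y_C\|_1\le C<M$.

A FOSP of (NMF) is a critical point of $F$ restricted to the coordinate subspace of its support. A real polynomial has finitely many critical values, by the semi-algebraic Sard theorem (Bochnak et al., 1998). So $F$ takes finitely many values on FOSPs. For $C$ close to $M$, the number $F(y_C)$ is not among them. ∎

Parts (b) and (c) need rigid points at which $\|WH\|_2$ is far larger than $\|V\|_2$. Exact factorizations cannot have this property. We use the noise operator on $[q]^\ell$ (see O'Donnell, 2014).

Let $q,\ell\ge2$ and $0<\rho<1$. Let $P=J/q$ be the $q\times q$ averaging matrix, and set

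$$V=\big(\rho I+(1-\rho)P\big)^{\otimes\ell},\qquad n=m=q^\ell,\qquad r=q\ell,\qquad\lambda=\frac{1+\rho(q-1)}{\ell+q-1}.$$

For $k=(t,a)\in[\ell]\times[q]$, let $T_k=\{x\in[q]^\ell:x_t=a\}$. Let $\Phi$ be the $n\times r$ matrix with columns $\phi_k=\mathbf 1_{T_k}/\sqrt{|T_k|}$.

**Lemma 4.6.** *The matrix $V$ is positive, and*

$$\|V\|_2=1,\qquad\|V_r\|_F^2=1+\ell(q-1)\rho^2+(\ell-1)\rho^4.\tag{9}$$

*The point $z^*=(\sqrt\lambda\,\Phi,\sqrt\lambda\,\Phi^\top)$ has mass $M=2\sqrt{rn\lambda\ell}$. It is rigid whenever*

$$\rho\ell>1\qquad\text{and}\qquad\lambda(q-1)>\rho(1+\rho q).\tag{10}$$

We prove this in Appendix A.2.

*Proof of Theorem 1, Case 2.* (a) The matrix (1) has only finitely many balanced exact factorizations, so each is rigid. Combine Section 3 with Lemma 4.5.

(b) Let $q\to\infty$ and $\ell=\lceil q(\kappa+1)/(\kappa-1)\rceil$. Choose $\rho>0$ so that the expression for $\|V_r\|_F^2$ in (9) equals $\kappa^2$. Then $\rho=O(1/q)$, so the quartic term tends to zero. It follows that

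$$\rho q\to\kappa-1,\qquad\rho\ell\to\kappa+1,\qquad\lambda(q-1)\to\frac{\kappa-1}2,\qquad\lambda\ell\to\frac{\kappa+1}2=\Lambda.$$

Since $\rho(1+\rho q)\to0$, condition (10) holds for large $q$. Finally, $M/C_\star=\sqrt{\lambda\ell/\Lambda}\to1$, and Lemma 4.5 applies.

(c) Take $\ell=q=\sqrt r\ge6$ and $\rho=1/4$. Then $\rho\ell>1$ and $\lambda=(q+3)/(8q-4)>1/8$. Hence

$$\lambda(q-1)>\frac{q-1}8\ge\frac14+\frac q{16},$$

so (10) holds. Also $M>r^{3/4}\sqrt{n/2}$, and Lemma 4.5 applies. ∎

## 5 Combining the Pieces: Rates for the Original Problem

For a small enough step size, the initial points from which MWU on a simplex converges to anything other than a weak SOSP form a null set (Panageas et al., 2019, Theorem 1.3). So for $C>C_\star$ and almost every initialization, the limit of MWU, if it exists, is a weak SOSP of (NMF).

For rates we use Lu et al. (2020, Theorem 1 of the arXiv version). Consider an objective on a polyhedron in $\mathbb R^N$, with $L_1$-Lipschitz gradient, $L_2$-Lipschitz Hessian and initial optimality gap $G$. With high probability, SNAP needs

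$$\tilde O\big(NG\max\{L_1\eta_g^{-2},\,L_2^2\eta_H^{-3}\}\big)\tag{11}$$

iterations to find a point with the following two properties. The gradient mapping with step $1/L_1$ has Euclidean norm at most $\eta_g$. The Hessian is $\succeq-\eta_HI$ on the null space of the active constraints.

We state the outcome using the projected gradient of Lin (2007). Its $i$-th entry $\nabla^PF(z)_i$ is $g_i$ if $z_i>0$, and $\min\{g_i,0\}$ otherwise.

**Theorem 3.** *Let $C=2C_\star$, and let $\epsilon>0$ be small enough in terms of $V$ and $r$. Run SNAP on (Simplex-NMF) from a vertex, and apply one rounding step. With high probability, after*

$$\tilde O\Big(C_\star^2\,\|V_r\|_F^2\,\big(N^2\epsilon^{-2}+N^4\epsilon^{-3/2}\big)\Big)$$

*iterations this returns $\hat z\ge0$ such that $\|\nabla^PF(\hat z)\|_2\le\epsilon$, and the principal submatrix of $\nabla^2F(\hat z)$ on the support of $\hat z$ is $\succeq-\sqrt\epsilon\,I$.*

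Both conclusions refer to (NMF) alone. The bound is proportional to $C^2$, so using $C_\star$ in place of $C_0$ improves it by a factor of at least $r$. Appendix A.3 gives the rounding step and the proof.

## Conclusion

The simplex reduction for NMF is valid above $C_\star$, for exact and approximate SOSPs and for local and global minima. The threshold is optimal in the worst case, both at every fixed rank and at every fixed ratio $\|V_r\|_F/\|V\|_2$. An individual matrix may allow a smaller $C$. We have not determined the exact worst case when the rank, the ratio and the dimensions are all prescribed together.

## A Appendix

### A.1 Relation to Earlier Work

The closest works are Panageas et al. (2020) and Anonymous (2027). The simplex formulation is theirs, as is the preservation of SOSPs and of the optimal value above $C_0$. We also use three of their ideas: new stationary points must be balanced, the scaling direction satisfies the Hessian identity (5), and this direction can correct the mass of a test direction.

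Their threshold comes from bounding each rank-one term separately by $\|V\|_F$. Lemma 4.2 bounds all terms together through the spectrum. It refines the estimate $\|WH\|_F\le\|V\|_F$ at stationary points, which Ho et al. (2011) derive from the identity $\omega=0$. The new ingredients here are this spectral threshold, the quantitative imbalance bound behind Theorem 2, and the matching lower bounds.

Cohen & Leplat (2024) study the balancing caused by penalties in scale-invariant models. Levin et al. (2022) give a general framework for comparing landscapes related by a smooth parametrization.

Definition 4.1 tests directions with $g^\top d\le0$, following Nouiehed & Razaviyayn (2020). Definition A.5 of Anonymous (2027) tests only those with $g^\top d=0$, and Theorem 2 is false for that variant. To see this, take $V=1$, $r=1$, $C=4$ and $z=(2+\eta,2-\eta)$ with small $\eta\ne0$. The slope along the simplex is non-zero and $O(\eta)$, so the curvature test is vacuous. Yet $\nabla F(z)\to(12,12)$ as $\eta\to0$.

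### A.2 Proof of Lemma 4.6

**Spectrum and mass.** The matrix $V$ is a tensor power of a positive matrix. Let $\Pi_j$ be the sum of all tensor products with $j$ factors $I-P$ and $\ell-j$ factors $P$. These are mutually orthogonal projectors of rank $\binom\ell j(q-1)^j$, and $V=\sum_j\rho^j\Pi_j$. We have $r=1+\ell(q-1)+(\ell-1)$ and $\operatorname{rank}\Pi_2\ge\ell-1$, which gives (9).

Every $w_k$ and $h_k$ of $z^*$ has sum $\sqrt{\lambda n/q}$. So $z^*$ is balanced, with mass $2r\sqrt{\lambda n/q}=2\sqrt{rn\lambda\ell}$.

**First-order conditions.** For fixed $t$, the matrix $\sum_a\phi_{(t,a)}\phi_{(t,a)}^\top$ is the tensor product with $I$ in position $t$ and $P$ elsewhere. Hence $X=\lambda(\ell\Pi_0+\Pi_1)$. Put

$$\beta=\rho-\lambda=\frac{\rho\ell-1}{\ell+q-1}>0.$$

The definition of $\lambda$ gives $\lambda\ell-1=(q-1)\beta$, so

$$E:=X-V=(q-1)\beta\,\Pi_0-\beta\,\Pi_1-\sum_{j\ge2}\rho^j\Pi_j.$$

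The vector $\mathbf 1_{T_k}$ is the sum of $\mathbf 1/q$, in the range of $\Pi_0$, and $\mathbf 1_{T_k}-\mathbf 1/q$, in the range of $\Pi_1$. Therefore

$$E\,\mathbf 1_{T_k}=\beta(\mathbf 1-\mathbf 1_{T_k}).\tag{12}$$

The gradients of $F$ in $w_k$ and in $h_k$ both equal $2\sqrt\lambda E\phi_k$. They vanish on $T_k$ and are positive elsewhere, so $z^*$ is a FOSP.

We use the second-order sufficient condition (Nocedal & Wright, 2006, Theorem 12.6). A FOSP on a polyhedron is a strict local minimum if $Q(d)>0$ for every non-zero feasible direction $d$ with $g^\top d=0$.

**Critical directions.** Let $d=(A,B^\top)$ be such a direction for the cone of balanced points. The $k$-th columns of $A$ and $B$ are supported on $T_k$ and have equal sums. We can therefore write

$$A=\Phi\operatorname{diag}(\alpha)+A',\qquad B=\Phi\operatorname{diag}(\alpha)+B',$$

where the columns $A'_k$ and $B'_k$ are supported on $T_k$ and sum to zero. Let $Y=A\Phi^\top+\Phi B^\top$. By (2), (12) and the symmetry of $E$,

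$$\tfrac12Q(d)=\lambda\|Y\|_F^2+2\sum_k(A'_k)^\top EB'_k.\tag{13}$$

**The second term of (13).** Let $k=(t,a)$. Listing coordinate $t$ first, we have $A'_k=e_a\otimes f$ with $f\perp\mathbf 1$. The projector $\Pi_1$ annihilates $((I-P)e_a)\otimes f$, and $\|(Pe_a)\otimes f\|_2^2=\|f\|_2^2/q$. Thus

$$\Pi_0A'_k=0,\qquad\|\Pi_1A'_k\|_2^2\le\|A'_k\|_2^2/q,\tag{14}$$

and likewise for $B'_k$. The formula for $E$ now gives

$$\Big|2\sum_k(A'_k)^\top EB'_k\Big|\le\Big(\frac\beta q+\rho^2\Big)\big(\|A'\|_F^2+\|B'\|_F^2\big).\tag{15}$$

**The first term of (13).** Let $\Pi=I-\Pi_0-\Pi_1$, so that $\Pi\Phi=0$. Then

$$\|Y\|_F^2\ge\|\Pi Y\|_F^2+\|(I-\Pi)Y\Pi\|_F^2=\|\Pi A'\Phi^\top\|_F^2+\|\Pi B'\Phi^\top\|_F^2.$$

Distinct columns of $\Phi$ have inner product $0$ if they share the index $t$, and $1/q$ otherwise. So every $n\times r$ matrix $Z$ satisfies

$$\|Z\Phi^\top\|_F^2=\|Z\|_F^2+\frac1q\Big\|\sum_kZ_k\Big\|_2^2-\frac1q\sum_t\Big\|\sum_aZ_{(t,a)}\Big\|_2^2.$$

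Take $Z=\Pi A'$. By (14), $\|Z\|_F^2\ge(1-1/q)\|A'\|_F^2$. For fixed $t$ the columns $A'_{(t,a)}$ have disjoint supports, and $\Pi$ does not increase norms. The last sum over $t$ is therefore at most $\|A'\|_F^2$. The same holds for $B'$, so

$$\|Y\|_F^2\ge\Big(1-\frac2q\Big)\big(\|A'\|_F^2+\|B'\|_F^2\big).\tag{16}$$

**Positivity.** Substituting (15) and (16) into (13) gives

$$\tfrac12Q(d)\ge\frac{\lambda(q-1)-\rho(1+\rho q)}{q}\,\big(\|A'\|_F^2+\|B'\|_F^2\big).$$

By (10), this is positive unless $A'=B'=0$.

In that remaining case $\alpha\ne0$, $Y=2\sum_k\alpha_k\phi_k\phi_k^\top$ and $Q(d)=2\lambda\|Y\|_F^2$. If $x,y\in[q]^\ell$ agree only in coordinate $t$, with common value $a$, then $Y_{xy}=2q\alpha_{(t,a)}/n$. Hence $Y\ne0$ and $Q(d)>0$. So $z^*$ is rigid. ∎

### A.3 Proof of Theorem 3

**Constants.** Consider the convex set $\{z\ge0:\|z\|_1\le C\}$. On it, $\|X\|_2\le C^2/4$, and also $\|V\|_2\le\Lambda\le C^2/4$. For a Euclidean unit direction $d=(A,B)$, we have $\|AH+WB\|_F\le C$, and $AB$ has nuclear norm at most $1/2$.

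By (2), $|Q(d)|\le3C^2$. The third derivative along $d$ is $12\langle AH+WB,AB\rangle$, which is at most $6C$ in absolute value. A symmetric multilinear form on Euclidean space attains its norm on the diagonal, so we may take $L_1=3C^2$ and $L_2=6C$ (compare Anonymous, 2027, Lemma A.6).

At a vertex, $F=\|V\|_F^2$. The Eckart–Young theorem then gives $G\le\|V_r\|_F^2$. Run SNAP with

$$\eta_g=\frac{\epsilon}{14\sqrt N},\qquad\eta_H=\frac{\sqrt\epsilon}{50N}.$$

Then (11) gives the stated iteration count. Let $z$ be the output.

**Rounding.** The projection of $z-g/L_1$ onto $\Delta_C$ is $\big(z-(g-c\mathbf 1)/L_1\big)_+$ for some scalar $c$. The guarantee on the gradient mapping therefore reads

$$\big\|\min\{L_1z,\ g-c\mathbf 1\}\big\|_2\le\eta_g,$$

with the minimum taken entrywise. Let $\mathcal Z=\{i:L_1z_i\le g_i-c\}$, and obtain $\hat z$ from $z$ by setting the coordinates in $\mathcal Z$ to zero. Then $\|\hat z-z\|_2\le\eta_g/L_1$. The vector $g-c\mathbf 1$ is non-negative on $\mathcal Z$ and has norm at most $\eta_g$ outside $\mathcal Z$.

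**Stationarity on a nearby simplex.** Put $\hat C=\|\hat z\|_1$ and $p=2$, and let $R$ be the smallest positive entry of $\hat z$. For small $\epsilon$ we have $\hat C\ge\frac32C_\star$.

Every $d\in\mathcal D_\Delta$ at $\hat z$ sums to zero and is non-negative on $\mathcal Z$. Hence $g^\top d\ge-\eta_g$, and so $\nabla F(\hat z)^\top d\ge-2\eta_g$. If also $-d\in\mathcal D_\Delta$, then $d$ is supported on the support of $\hat z$, which lies in that of $z$. This gives

$$d^\top\nabla^2F(\hat z)\,d\ge-\eta_H-L_2\eta_g/L_1.$$

Thus $\hat z$ is a weak $(2\eta_g,\ \eta_H+2\eta_g/C)$-SOSP on $\Delta_{\hat C}$.

**Transfer.** For small $\epsilon$, Theorem 2 applies on $\Delta_{\hat C}$, with $\gamma\ge1/3$ and $K\le7\sqrt N$. It shows that $\hat z$ is a weak approximate SOSP of (NMF), with tolerances

$$14\sqrt N\,\eta_g=\epsilon\qquad\text{and}\qquad\tfrac{49}{50}\sqrt\epsilon+O(\epsilon)\le\sqrt\epsilon.$$

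By the choice of $R$, the set $\mathcal D_+$ consists of all vectors of norm at most one that are non-negative where $\hat z$ vanishes. The two conditions of Definition 4.1 are then exactly the two conclusions of the theorem. ∎
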